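# The Size of Error-Spending Tests with Time-Adaptive Looks

Claude

*Autonomous unpublished manuscript*

**Abstract:** An error-spending test computes each critical value as though the look-times had been fixed in advance. This paper determines how large its type I error probability can be made when each look-time is chosen from the data already seen, with no limit on the number of looks. For a Wiener process and an arbitrary spending function, the largest size is within absolute constant factors of $\min\{1,\sum_j a_j\sqrt{\log(1/a_j)}\}$, where $a_j$ is the error allotted to the information-time interval $(e^{j-1},e^j]$.

For a trial which ends by time 1 and spends $\alpha f(t)$, with $f$ continuous, we prove a dichotomy. If the series diverges, the largest size is 1 for every $\alpha$. Otherwise it is asymptotic, as $\alpha\to0$, to $\kappa(f)\,\alpha\sqrt{\log(1/\alpha)}$ with an explicit $\kappa(f)>0$, and three looks are asymptotically as harmful as any number. In contrast, the O'Brien–Fleming-type spending function, whose shape changes with $\alpha$, never gives such a trial a size above $2\alpha$.

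**Key words and phrases:** data-dependent look-times; error-spending function; group-sequential test; hypercontractivity; type I error inflation.

## 1 Introduction

This paper studies a repeated significance test whose critical values are computed for prespecified look-times, but whose look-times are in fact selected from the data. The statistic is a Wiener process $W(t)$, indexed by information time, and the hypothesis of zero drift is rejected when $W(t)/\sqrt t$ reaches its critical value at a look. All probabilities are calculated under zero drift.

### 1.1 Motivation

Leifer and Slud (2002) call a procedure *time-adaptive* if the time of each look may depend on the earlier observations. They minimize a Bayes risk over this class, and control the size by calibrating the rejection boundary jointly with the rule for the look-times. Clinical trials are usually calibrated in another way. Following Slud and Wei (1982) and Lan and DeMets (1983), each look is allotted part of the total error $\alpha$, and its critical value is computed as if the look-times so far had been prespecified. In the Lan–DeMets version the allotment is the increment of a *spending function*, so the recipe can be applied to any time-adaptive schedule. We ask for its largest size over the whole class.

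It is well known that data-dependent timing can inflate the size. Lan and DeMets (1989) and Proschan, Follmann, and Waclawiw (1992) examined the effect numerically, for particular rules or for few looks, and found it modest for the usual spending functions; see also Jennison and Turnbull (2000, Chapter 7). For arbitrarily many looks, the only bound we know is the obvious one from continuous monitoring at the cumulative level spent. For linear spending this has order $\alpha\log(1/\alpha)$.

The closest exact result concerns a different test. Proschan and Hunsberger (1995) showed that one unadjusted level-$\alpha$ test, timed by one preliminary look, has largest size $\alpha+\frac14e^{-z_\alpha^2/2}$. Graf and Bauer (2011) and Magirr et al. (2014) give related worst-case calculations for two-stage designs. To our knowledge, the supremum over all schedules has not been determined for error-spending tests, even in order of magnitude.

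Our proofs reduce an arbitrary schedule to many copies of the Proschan–Hunsberger calculation. They also use the hypercontractive inequality of Nelson (1973) and the mixture likelihood ratios of Robbins (1970) and Siegmund (1985).

### 1.2 Problem Formulation

We measure time on the scale $r=\log t$, and put
$$X(r)\equiv e^{-r/2}W(e^r),\qquad \mathcal F_r\equiv\sigma(W(t):t\le e^r).$$
Then $X$ is a stationary Gaussian Markov process with standard normal marginals and correlation $e^{-d/2}$ at lag $d$. Let $\phi$ be the standard normal density, $Q$ its upper tail probability, and $z_p\equiv Q^{-1}(p)$. Write
$$\ell(p)\equiv\log(1/p),\qquad \psi(p)\equiv p\sqrt{\ell(p)},\qquad\psi(0)\equiv0 .$$
The function $\psi$ is subadditive, and is increasing on $[0,1/2]$.

A *spending function* is a nondecreasing, right-continuous function $A$ on $\mathbb R$ with $A(-\infty)=0$ and $\alpha\equiv A(\infty)\in(0,1/2]$. For fixed look-times $r_1<r_2<\cdots$, with $r_0\equiv-\infty$, the critical values $c_i=c_i(r_1,\dots,r_i)\in(-\infty,\infty]$ solve
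$$P\big(X(r_j)<c_j\text{ for }1\le j<i,\ \ X(r_i)\ge c_i\big)=A(r_i)-A(r_{i-1}).\tag{1}$$
We call $Q(c_i)$ the *nominal level* of the look. Every path with $X(r_i)\ge c_i$ is rejected at or before $r_i$, so
$$A(r_i)-A(r_{i-1})\le Q(c_i)\le A(r_i).\tag{2}$$

A *time-adaptive schedule* is an almost surely finite increasing sequence of look-times in which $r_1$ is nonrandom and $r_{i+1}$ is $\mathcal F_{r_i}$-measurable, the value $\infty$ meaning that there is no further look. Its critical values are obtained by substituting the realized look-times into the functions $c_i$. A *crossing* is a look with $X(r_i)\ge c_i$, and the *size* is the probability that a crossing occurs.

> **Problem S.** Find the supremum $\alpha^*(A)$ of the size over all time-adaptive schedules, and the supremum $\alpha^\circ(A)$ over those whose looks all satisfy $t\le1$, that is, $r\le0$.

Auxiliary randomization cannot increase either supremum, since we may condition on it. The schedules in our lower bounds use only the values of $X$ at earlier looks, so they belong to the class of Leifer and Slud.

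### 1.3 Organization of the paper

Section 2 bounds a nominal level in terms of the error recently spent. Section 3 estimates what can be gained from a look which must be announced in advance. In Section 4, Theorem 4.1 finds $\alpha^*(A)$ within absolute constants for every $A$. In Section 5, Theorem 5.1 gives the exact asymptotics of $\alpha^\circ(A)$. Section 6 treats examples, and Section 7 contains concluding remarks. Three lemmas are proved in the Appendix.

## 2 Nominal Levels

The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality within such constants. By Mills' ratio, for $b\ge1$,
$$b^2\le2\ell(Q(b)),\qquad e^{-b^2/2}\asymp b\,Q(b)\asymp\psi(Q(b)).\tag{3}$$
As $p\to0$ with $\lambda>0$ fixed,
$$z_p^2\sim2\ell(p),\qquad e^{-z_p^2/2}\sim2\sqrt\pi\,\psi(p),\qquad z_{\lambda p}-z_p=O(\ell(p)^{-1/2}).\tag{4}$$

Nelson's inequality says that $E[g_1(Y_1)g_2(Y_2)]\le\|g_1(Y_1)\|_{1+\rho}\|g_2(Y_2)\|_{1+\rho}$ for a standard bivariate normal pair with correlation $\rho\ge0$. Suppose that $S\in\mathcal F_r$ and that $G$ depends only on $X$ from time $r+d$ onward. Take $g_1=P(S\mid X(r))$ and $g_2=P(G\mid X(r+d))$. These lie in $[0,1]$, so the Markov property gives
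$$P(S\cap G)\le\{P(S)P(G)\}^{1/(1+\rho)},\qquad\rho=e^{-d/2}.\tag{5}$$

A nominal level can greatly exceed the error allotted to its own look. The next lemma shows that it is always accounted for by recent looks.

**Lemma 2.1.** *There is an absolute constant $C_0\ge7$ for which the following holds whenever $\alpha\le\alpha_0\equiv C_0^{-2}$. Let $r$ be a look of a fixed schedule, with nominal level $p>0$. Then there are an integer $n\ge1$ and a time $s$, either an earlier look or $-\infty$, such that $B\equiv A(r)-A(s)$ satisfies*
$$p\le C_0n^{-8}B,\qquad\text{and no look lies in }\big(s,\ r-2n/\ell(B)\big].\tag{6}$$

**Proof.** Write $\ell=\ell(p)$, $n_*=\lceil\ell^2\rceil$, and $G=[X(r)\ge z_p]$. Let $s_n$ be the last look at or before $r-n/\ell$, or $-\infty$ if there is none, and put $B_n=A(r)-A(s_n)$. Suppose that $B_n<n^8p/C_0$ for all $1\le n\le n_*$.

For $0\le n<n_*$, let $S_n$ be the event that the first crossing lies in $(r-(n+1)/\ell,\ r-n/\ell]$. Let $S_*$ be the event that it occurs at or before $r-n_*/\ell$. These events cover $G$. By (5), with $\rho\le e^{-\ell/2}$,
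$$P(S_*\cap G)\le\alpha^{1/2}p^{1-\rho}\le ep/C_0<p/2 .$$
By (1), $P(S_n)\le B_{n+1}$. Applying (5) with $\rho=e^{-n/(2\ell)}$, for which $(1-\rho)/(1+\rho)=\tanh(n/(4\ell))$, we obtain
$$P(S_n\cap G)\le C_0^{-1/2}(n+1)^8\,p\,e^{-\ell\tanh(n/(4\ell))}\le C_0^{-1/2}(n+1)^8e^{-\sqrt n/8}\,p .$$
The last step uses $\tanh x\ge\frac12\min\{x,1\}$ and $n\le\ell^2$. If $C_0$ is large enough, these terms sum to less than $p/2$, contradicting $P(G)=p$.

Thus the first part of (6) holds for some $n$, with $s=s_n$. It implies $p\le C_0B\le\sqrt B$. Hence $n/\ell\le2n/\ell(B)$, which gives the second part. □

The lemma holds for every fixed sequence of look-times, so it applies path by path to a time-adaptive schedule. For each crossing choose such a triple $(n,s,B)$, and call its entries the *order*, *origin*, and *budget* of the crossing.

## 3 Looks Announced in Advance

In this section we assume $\alpha\le\alpha_0$ and fix a time-adaptive schedule. Let $N(q)$ be the first look at or after $q$, or $\infty$ if there is none. Because each look-time is chosen at the preceding look, **$N(q)$ is $\mathcal F_q$-measurable**. The following lemma, proved in Appendix A.1, extends the Proschan–Hunsberger bound to a short window after $N(q)$.

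**Lemma 3.1.** *Let $b\ge1$, $w>0$, $D\ge 0$, and let $J$ be a compact interval. Then*
$$P\big(\max\nolimits_J X\ge b\big)\le4(1+b^2|J|)\,Q(b).\tag{7}$$
*Let $\Gamma$ be the event that $X(r)\ge b$ for some $r\in J\cap[N(q),N(q)+w]$. If $J\subset[q,q+D]$, then*
$$P(\Gamma)\le4(1+b^2w)\big\{Q(b)+\sqrt D\,e^{-b^2/2}\big\}.\tag{8}$$
*If $J\subset[q+D,\infty)$ and $V\in\mathcal F_q$, then*
$$P(V\cap\Gamma)\le4(1+b^2w)\big\{P(V)Q(b)+e^{-D/2}e^{-b^2/2}\big\}.\tag{9}$$

For $0<\beta\le\alpha_0$, let $\Gamma_n(q,\beta,J)$ denote the event $\Gamma$ with $w=2n/\ell(\beta)$ and $Q(b)=C_0n^{-8}\beta$. By (6), this event occurs whenever there is a crossing at a time $r\in J$ with order $n$, budget at most $\beta$, and origin $s<q\le r$.

Here $b\ge1$, and (3) gives $b^2\le Cn\ell(\beta)$. Therefore (8) and (9) yield, under their respective hypotheses,
$$P(\Gamma_n(q,\beta,J))\le Cn^{-5}\{\beta+\sqrt D\,\psi(\beta)\},\tag{10}$$
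$$P(V\cap\Gamma_n(q,\beta,J))\le Cn^{-5}\{\beta P(V)+e^{-D/2}\psi(\beta)\}.\tag{11}$$

We next cut time into pieces which carry equal amounts of error. This step makes the bounds independent of the number of looks.

**Lemma 3.2.** *Let $J=[u,u+D]$ with $D\ge1$. Suppose that $0<\beta\le\mu\le\alpha_0$ and $A(u+D)-A(u)\le\mu$. The probability of a crossing in $J$ with order $n$ and budget at most $\beta$ is at most*
$$Cn^{-5}D\big\{\mu\log\ell(\beta)+\sqrt{\mu\beta\,\ell(\beta)}\big\}.$$

**Proof.** Put $\beta_m=2^{-m}\beta$ and $m_0=\lceil\log_2\ell(\beta)\rceil$. Then $\ell(\beta_m)\le2\ell(\beta)$ for $m\le m_0$. By (6) and (7), budgets $B\le\beta_{m_0}$ contribute at most $Cn^{-7}D\beta_{m_0}\ell(\beta)\le Cn^{-7}D\beta$.

Now fix $0\le m<m_0$ and consider budgets $\beta_{m+1}<B\le\beta_m$. Define
$$q_i=\min\{r\in J:A(r)-A(u)\ge i\beta_{m+1}\}$$
for those $i=0,\dots,K-1$ for which the set is nonempty, and let $q_K=u+D$. Note that $K\le3\mu/\beta_m$.

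For a crossing at $r$, take $i=\lfloor(A(r)-A(u))/\beta_{m+1}\rfloor$. Then $q_i\le r\le q_{i+1}$ and $A(r)-A(q_i)<\beta_{m+1}<B$. The origin therefore precedes $q_i$, and $\Gamma_n(q_i,\beta_m,[q_i,q_{i+1}])$ occurs. By (10) and the Cauchy–Schwarz inequality, these $K$ events have total probability at most
$$Cn^{-5}\big\{K\beta_m+\sqrt{KD}\,\psi(\beta_m)\big\}\le Cn^{-5}\big\{\mu+2^{-m/2}\sqrt{D\mu\beta\,\ell(\beta)}\big\}.$$
Summing over $m<m_0$ completes the proof. □

## 4 Arbitrary Spending Functions

Let $I_j\equiv(j-1,j]$, and define
$$a_j\equiv A(j)-A(j-1),\qquad H(A)\equiv\sum_{j\in\mathbb Z}a_j\sqrt{\log(1/a_j)}=\sum_{j\in\mathbb Z}\psi(a_j).$$

**Theorem 4.1.** *For every spending function,*
$$c\,\min\{1,H(A)\}\ \le\ \alpha^*(A)\ \le\ C\,\min\{1,H(A)\}.$$
*If $H(A)=\infty$, then $\alpha^*(A)=1$. If $\sum_{j<0}\psi(a_j)=\infty$, then also $\alpha^\circ(A)=1$.*

**Proof.** We have $H\equiv H(A)\ge\psi(\alpha)$, and a single late look shows that $\alpha^*\ge\alpha$. Both inequalities are thus trivial for $\alpha>\alpha_0$, and in proving them we assume $\alpha\le\alpha_0$. Then $\alpha\le H$.

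*Upper bound.* Fix $n$, and classify the crossings of order $n$ by their time $r\in I_k$ and their origin $s$.

First suppose $s=-\infty$. Then $\Gamma_n(r_1,\alpha,[r_1,r_1+2n/\ell(\alpha)])$ occurs. By (10), its probability is at most $Cn^{-4}\alpha$.

Next suppose $s>k-2$. The budget is at most $a_{k-1}+a_k$. Lemma 3.2, with $J=[k-1,k]$ and $\beta=\mu=a_{k-1}+a_k$, bounds the probability by $Cn^{-5}\psi(a_{k-1}+a_k)$. The sum over $k$ is at most $Cn^{-5}H$.

Finally suppose $s\in I_j$ with $j\le k-2$. The budget is at most $B_{jk}\equiv a_j+\dots+a_k$, so $\Gamma_n(j+1,B_{jk},[k-1,k])$ occurs. Since $\ell(\alpha_0)\ge2$, so does the event
$$V_{jk}\equiv\big[\,I_j\text{ contains a look, and }k-1-n\le N(j+1)\le k\,\big]\in\mathcal F_{j+1}.$$
By (11), these crossings have total probability at most
$$Cn^{-5}\Big\{E\sum_{j\le k-2}B_{jk}\mathbf 1_{V_{jk}}+\sum_{j\le k-2}e^{-(k-j)/2}\psi(B_{jk})\Big\}.\tag{12}$$
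By subadditivity, the second sum is at most $H\sum_{d\ge2}(d+1)e^{-d/2}\le CH$.

For the first sum, fix a path and an integer $i$, and count the pairs $j\le i\le k$ for which $V_{jk}$ occurs. Each $j$ admits at most $n+2$ values of $k$. Let $j_1$ be the smallest $j$ that appears. If $j\ge j_1+2$ also appears, the look in $I_j$ shows that $j\ge N(j_1+1)\ge i-1-n$. Hence there are at most $n+4$ values of $j$. Each $a_i$ is therefore counted at most $(n+2)(n+4)$ times, and (12) is at most $Cn^{-3}H$. Summing the three cases over $n$ gives $\alpha^*\le CH$.

*Lower bound.* Let $\mathcal J$ be a finite set of integers, all congruent modulo 3, with $0<a_j\le\alpha_0$. For each $j\in\mathcal J$ in turn, put $b=z_{a_j}$ and look at time $j-1$. If $x=X(j-1)$ lies in $[b/e,\,b/\sqrt e]$, look again at time $j-1+2\log(b/x)\in[j,j+1]$. By (2), the critical value at this second look is at most $b$.

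Let $G_j$ be the event that the second look is taken and shows a value at least $b$. Then $G_j$ implies a crossing, and
$$\pi_j\equiv P(G_j)=\int_{b/e}^{b/\sqrt e}\phi(x)\,Q\big(\sqrt{b^2-x^2}\big)\,dx\ge ce^{-b^2/2}\ge c\,\psi(a_j).$$

The event $G_j$ depends only on $X$ over $[j-1,j+1]$. For $i<j$ in $\mathcal J$, apply (5) with $\rho=e^{-(j-i-2)/2}\le e^{-1/2}$, and fix $\epsilon>0$. If $\rho\,\ell(\pi_i\pi_j)\le\epsilon$, then $P(G_i\cap G_j)\le e^\epsilon\pi_i\pi_j$. Otherwise, since $1/(1+\rho)\ge3/5$,
$$P(G_i\cap G_j)\le(\pi_i\pi_j)^{3/5}\le(\pi_i+\pi_j)\,e^{-\epsilon/(10\rho)},$$
and the last factor is summable in $j-i$. With $\Pi=\sum_{\mathcal J}\pi_j$, the second-moment inequality gives
$$P\Big(\bigcup_{\mathcal J}G_j\Big)\ge\frac{\Pi^2}{e^\epsilon\Pi^2+C_\epsilon\Pi},$$
where $C_\epsilon$ depends only on $\epsilon$.

If $H<\infty$, choose $\mathcal J$ so that $\Pi\ge cH$, and take $\epsilon=1$. If $H=\infty$, then $\Pi$ can be made arbitrarily large whatever the value of $\alpha$, since only finitely many $a_j$ exceed $\alpha_0$. Letting $\Pi\to\infty$ and then $\epsilon\to0$ gives $\alpha^*=1$. When $\mathcal J$ contains only negative integers, all looks satisfy $r\le0$, which proves the last assertion. □

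## 5 Trials with a Maximum Information Time

Let $f$ be continuous and nondecreasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. In this section $A=\alpha F$, where $F(r)\equiv f(\min\{e^r,1\})$. Write $L\equiv\log(1/\alpha)$ and $z\equiv z_\alpha$, and define
$$\kappa(f)\equiv\frac1{2\sqrt\pi}\int_0^1\ \sup_{0<t'<t}\Big\{\big(f(t)-f(t')\big)\sqrt{\frac{t'}{t-t'}}\Big\}\,\frac{dt}t .$$

**Theorem 5.1.** *If $H(F)=\infty$, then $\alpha^\circ(\alpha F)=1$ for every $\alpha$. If $H(F)<\infty$, then*
$$\alpha^\circ(\alpha F)\sim\kappa(f)\,\alpha\sqrt{\log(1/\alpha)}\qquad\text{as }\alpha\to0,$$
*and the same relation holds for the supremum over schedules with at most three looks. Moreover, $0<\kappa(f)\le\sqrt\pi/2$.*

In preparation for the proof, put
$$h(s,r)\equiv\frac{F(r)-F(s)}{\sqrt{e^{r-s}-1}},\qquad g_\delta(r)\equiv\sup_{s\le r-\delta}h(s,r),\qquad g\equiv\lim_{\delta\downarrow0}g_\delta .$$
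Then $\kappa(f)=(2\sqrt\pi)^{-1}\int_{-\infty}^0g(r)\,dr$. Each $g_\delta$ is continuous, because $F$ is uniformly continuous.

Fix a positive integer $T$ and numbers $\epsilon\in(0,1/2)$ and $w>0$. Call a look $r'\in(-T-1,0]$ *heavy* if $\Delta\equiv F(r')-F(s)\ge\epsilon$, where $s$ is the preceding look, or $-\infty$ if there is none. Choose $\delta\in(0,1]$ such that $F(r)-F(r-\delta)<\epsilon$ for all $r$. Every heavy look then has $r'-s>\delta$.

The next two lemmas are proved in Appendix A.2. Their error terms may depend on $f,T,\epsilon,w$, but not on the schedule. The first says that the high nominal level of a heavy look disappears almost at once.

**Lemma 5.1.** *There is a function $\eta=\eta(\alpha)\ge1/L$, tending to 0 with $\alpha$, such that for every heavy look $r'$, every look $r\in[r',r'+w/L]$ has nominal level at most $\alpha(\Delta+\eta)$. If also $r\ge r'+\eta/L$, its nominal level is at most $\eta\alpha$.*

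**Lemma 5.2.** *The probability of a crossing in $[r',r'+w/L]$ for some heavy look $r'$ is at most $(\kappa(f)+o(1))\,\alpha\sqrt L$.*

**Proof of Theorem 5.1.** The first assertion follows from Theorem 4.1, since $\psi(\alpha x)\ge\alpha\psi(x)$. Clearly $\kappa(f)>0$. The bound $\kappa(f)\le\sqrt\pi/2$ follows from
$$g(r)\le\int_{-\infty}^r\frac{dF(q)}{\sqrt{e^{r-q}-1}}\qquad\text{and}\qquad\int_0^\infty\frac{dx}{\sqrt{e^x-1}}=\pi .$$
Now assume $H(F)<\infty$.

*Upper bound.* Apply Theorem 4.1 to the spending function $\alpha F(\min\{r,-T\})$. It shows that crossings at or before $-T$ have probability at most $C\alpha\{F(-T)\sqrt L+H(F)\}$.

Next apply Lemma 3.2 on $[-T,0]$ with $\mu=\alpha$. Crossings with budget at most $2\epsilon\alpha$ have probability at most $CT(\sqrt\epsilon+o(1))\alpha\sqrt L$. Those of order greater than a fixed $n_0$ have probability at most $CTn_0^{-4}\alpha\sqrt L$.

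For any other crossing $r$, let $r'$ be the first look after its origin. By (6), $0\le r-r'\le2n_0/L$. Since the budget exceeds $2\epsilon\alpha$ and $F$ is uniformly continuous, $r'$ is heavy when $\alpha$ is small. Lemma 5.2 with $w=2n_0$ now gives
$$\limsup_{\alpha\to0}\frac{\alpha^\circ(\alpha F)}{\alpha\sqrt L}\le\kappa(f)+CF(-T)+CT\big(\sqrt\epsilon+n_0^{-4}\big).$$
Let $\epsilon\to0$ and $n_0\to\infty$, and then $T\to\infty$.

*Lower bound.* Fix any $T,\delta>0$, and divide $(-T,0]$ into cells $(u,u+\lambda]$. Discard the cells with $g_\delta(u)=0$. For each remaining cell choose $s_u\le u-\delta$ with $h(s_u,u)=g_\delta(u)$. Consider the following schedule, which stops whenever a stated condition fails.

1. Look at a fixed time $r_1$ preceding all the $s_u$. If $X(r_1)>0$, define $\hat r$ by $X(r_1)=ze^{-(\hat r-r_1)/2}$.
2. If $\hat r$ lies in a remaining cell $(u,u+\lambda]$, look at $s=s_u$. Put $\Delta=F(u)-F(s)$ and $b=z_{\alpha\Delta}$.
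3. If $X(s)=be^{-(r-s)/2}$ for some $r$ in the same cell, look at $r$.

By (2), a value $X(r)\ge b$ at the third look is a crossing. Given $X(s)=x=be^{-(r-s)/2}$, the variable $X(r_1)$ is independent of $X(r)$, and is normal with mean $be^{-(r-r_1)/2}$ and variance at most 1. Since $b\sim z\to\infty$, we have $\hat r\to r$ in conditional probability. By bounded convergence and (4), the probability that the cell is selected and $X(r)\ge b$ is
$$\int\phi(x)\,Q\big(\sqrt{b^2-x^2}\big)\,P\big(u<\hat r\le u+\lambda\mid X(s)=x\big)\,dx$$
$$\sim\ \frac{e^{-b^2/2}}{4\pi}\int_u^{u+\lambda}\frac{dr}{\sqrt{e^{r-s}-1}}\ \sim\ \frac{\alpha\sqrt L}{2\sqrt\pi}\int_u^{u+\lambda}\frac{\Delta\,dr}{\sqrt{e^{r-s}-1}},$$
where $x$ ranges over the values permitted in step 3.

These events are disjoint for different cells. As $\lambda\to0$, the sum of the last integrals tends to $\int_{-T}^0g_\delta$. Letting $\delta\downarrow0$ and $T\to\infty$ gives the constant $\kappa(f)$ with three looks. □

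## 6 Examples

**Power spending.** If $f(t)=O(t^\gamma)$ for some $\gamma>0$, then $H(F)<\infty$. This covers the Pocock-type function $\log(1+(e-1)t)$ of Lan and DeMets (1983). For $f(t)=t^\gamma$,
$$\kappa(f)=\frac1{2\gamma\sqrt\pi}\max_{0<x<1}\,(1-x^\gamma)\sqrt{\frac x{1-x}} .$$
Linear spending has $\kappa=1/(4\sqrt\pi)$, with the maximum at $x=1/2$. The asymptotically worst schedule uses an early look to predict the information time at which significance will be reached. It looks again at half that time, and then at the revised prediction.

**Slowly vanishing spending.** Let $f(t)=\{\log\log(e^e/t)\}^{-1/2}$. The term of $H(F)$ with index $-j$ is asymptotic to $1/(2j\log j)$, so the series diverges. For this continuous spending function, time-adaptive looks can bring the size arbitrarily close to 1, however small $\alpha$ is.

**O'Brien–Fleming-type spending.** Here the error spent by time $t\le1$ is $2Q(z_{\alpha/2}/\sqrt t)$. Its shape depends on $\alpha$, so Theorem 5.1 does not apply.

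**Proposition 6.1.** *For this spending function, $\alpha^\circ(A)\le2\alpha$ for every $\alpha\le1/2$.*

**Proof.** The normal hazard rate is increasing and $z_{\alpha/2}>z_\alpha\ge0$. Hence $Q(z_{\alpha/2}x)/Q(z_\alpha x)$ decreases in $x\ge1$ from its initial value $1/2$. By (2), a crossing at information time $t\le1$ implies
$$Q\big(W(t)/\sqrt t\big)\le2Q\big(z_{\alpha/2}/\sqrt t\big)\le Q\big(z_\alpha/\sqrt t\big).$$
Thus $\max_{t\le1}W(t)\ge z_\alpha$, an event of probability $2\alpha$ by the Reflection Principle. □

**Remark 6.1.** This protection depends on the deadline $t\le1$. Without it, Theorem 4.1 gives $\alpha^*(A)\ge c\,\alpha\sqrt{\log(1/\alpha)}$ for every spending function. □

## 7 Concluding Remarks

When $H(F)<\infty$, Theorem 5.1 shows how to protect a test asymptotically against all time-adaptive schedules. Spending a total of $\alpha/(\kappa(f)\sqrt L)$ gives largest size $(1+o(1))\alpha$, and this divisor cannot be reduced by a constant factor.

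Theorems 4.1 and 5.1 do not supply numerical corrections at conventional levels. The constants in the first have not been optimized, and the second is a limit statement. For linear spending, $\kappa\sqrt L$ exceeds 1 only when $L>16\pi$, so lower-order terms dominate at $\alpha=0.025$. There is thus no conflict with the modest inflation found in the numerical literature. We have not determined $\alpha^\circ$ exactly at a fixed level when $H(F)<\infty$, nor the best constant in Proposition 6.1.

## A Appendix

### A.1 Proof of Lemma 3.1

Started at a value at least $b$, the process is at least $b$ after a lag $d\le b^{-2}$ with probability at least
$$Q\big(b\sqrt{\tanh(d/4)}\big)\ge Q(1/2)>1/4.$$
Let $q\le v'\le v\le v'+b^{-2}$, with $v'$ and $v$ finite and $\mathcal F_q$-measurable. The strong Markov property gives
$$P\big(\max\nolimits_{[v',v]}X\ge b\mid\mathcal F_q\big)\le4P\big(X(v)\ge b\mid\mathcal F_q\big).\tag{13}$$
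Dividing $J$ into pieces of length at most $b^{-2}$ proves (7).

Next write $X(v)=X(q)\cos\omega+Z\sin\omega$, where $\cos\omega=e^{-(v-q)/2}$ and $Z$ is standard normal and independent of $\mathcal F_q$. Consider the half-planes $\{x\cos\omega+y\sin\omega\ge b\}$ for $\omega\in[\omega_1,\omega_2]\subset[0,\pi/2]$. On each circle of radius greater than $b$, their union covers an angle which exceeds that of any one of them by $\omega_2-\omega_1$. The part of the union outside any one of them therefore has Gaussian measure $(\omega_2-\omega_1)e^{-b^2/2}/(2\pi)$.

If $v\le q+D$, then $0\le\omega\le\arccos e^{-D/2}\le\sqrt D$, and so
$$P(X(v)\ge b)\le Q(b)+\sqrt D\,e^{-b^2/2}.$$
If $v\ge q+D$, then $0\le\pi/2-\omega\le(\pi/2)e^{-D/2}$. Compare the union with the half-plane $[Z\ge b]$, which is independent of $V$. This gives
$$P(V\cap[X(v)\ge b])\le P(V)Q(b)+e^{-D/2}e^{-b^2/2}.$$

Finally, divide $J\cap[N(q),N(q)+w]$ into $\lceil b^2w\rceil$ equal pieces, replacing it by a point of $J$ when it is empty. The endpoints are $\mathcal F_q$-measurable. Applying (13) and the last two bounds to each piece proves (8) and (9). □

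### A.2 Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** The assertion concerns fixed schedules. Let $p$ be the nominal level at $r$, let $G=[X(r)\ge z_p]$, and let $c'\ge z$ be the critical value at $r'$. By (5), the probability of $G$ together with a crossing at or before $s$ is at most $\alpha^{2/(1+e^{-\delta/2})}=o(\alpha)$. Also $A(r)-A(r')=o(\alpha)$. Every path in $G$ has its first crossing at or before $r$, so (1) gives, uniformly over schedules,
$$p\le\alpha\Delta+o(\alpha),\qquad P\big(G\cap[X(r')<c']\big)=o(\alpha).\tag{14}$$

Fix $\xi\in(0,1)$, and suppose that $r-r'\ge\xi/L$ and $p\ge\xi\alpha$. Then $G$ contains the event $[z_{\xi\alpha}\le X(r)\le z_{\xi\alpha/2}]$, of probability $\xi\alpha/2$. Given a value of $X(r)$ in this range, $X(r')$ is normal with variance at least $\xi/(2L)$ and, by (4), mean at most $z+O(L^{-1/2})$. It is therefore below $c'$ with probability bounded away from zero. For small $\alpha$ this contradicts (14).

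Thus both assertions hold with any fixed $\xi$ in place of $\eta$, once $\alpha$ is small enough. Let $\eta$ tend to zero sufficiently slowly. □

**Proof of Lemma 5.2.** Each heavy look equals $N(q)$ for one of the finitely many $q\in\delta\mathbb Z\cap[-T-2,0]$. By Lemma 5.1, a crossing in $[r'+\eta/L,\,r'+w/L]$ requires $X\ge z_{\eta\alpha}$. By (8), with window length $w/L$, such crossings have probability $O(\eta\alpha\sqrt L)=o(\alpha\sqrt L)$.

Put $v=r'+\eta/L$. A crossing in $[r',v]$ requires $X$ to reach $z_{\alpha(\Delta+\eta)}$ there. Started at this level, over a lag of at most $\eta/L$, the process has variance at most $\eta/L$, and its mean falls by at most $\eta/\sqrt L$. By the strong Markov property, it then satisfies
$$X(v)\ge b\equiv z_{\alpha(\Delta+\eta)}-\eta^{1/4}L^{-1/2}$$
with conditional probability $1-o(1)$. Uniformly in $\Delta\in[\epsilon,1]$, we have $Q(b)\sim\alpha\Delta$ and $b-z\to0$. It therefore suffices to bound the probability that $X(v)\ge b$ for some heavy look.

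Fix $T'\ge T+2$, and divide $(-T-1,0]$ into cells $J=(u,u+\lambda]$ with $\lambda<\delta$. Each cell contains at most one heavy look. For a given cell let $\tau=\max\{s,-T'\}$, where $s$ precedes that heavy look, and let $\tau=\infty$ if there is none. The heavy look is announced at $s$. Hence $\tau$ is a stopping time, and $v$ and $b$ are $\mathcal F_\tau$-measurable.

On $[\tau<\infty]$, write $x=X(\tau)$, $\rho=e^{-(v-\tau)/2}\le e^{-\delta/2}$, and $\sigma=\sqrt{1-\rho^2}$. The conditional density of $X(v)$ at $y$ is
$$\frac1\sigma\,\phi\Big(\frac{y-\rho x}\sigma\Big)=\frac{\phi(y)}{\sigma\,\phi(x)}\,\phi\Big(\frac{x-\rho y}\sigma\Big).\tag{15}$$

We control the factor $1/\phi(x)$ by a mixture of likelihood ratios. Let $\Theta$ be a nonrandom bounded interval, and let $\Theta'$ be its enlargement by $\sqrt z$ at each end. The martingale $\int_{\Theta'}e^{\theta W(t)-\theta^2t/2}\,d\theta$ has mean $|\Theta'|$. At $t=e^\tau$ it equals $e^{-\tau/2}/\phi(x)$ times the mass which the normal law with mean $e^{-\tau/2}x$ and variance $e^{-\tau}\le e^{T'}$ assigns to $\Theta'$. Optional stopping yields
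$$E\Big[\frac{e^{-\tau/2}}{\phi(x)};\ \tau<\infty,\ e^{-\tau/2}x\in\Theta\Big]\le(1+o(1))\big(|\Theta|+2\sqrt z\big).\tag{16}$$

By (7), $P(\max_{[-T',1]}|X|>z+1)=o(\alpha)$. We may thus restrict attention to $|x|\le z+1$ and $b\le y\le z+1$.

If $|x-\rho z|>\sqrt z$, the last factor in (15) is at most $\phi(\sqrt z-1)$. By (16), with $|\Theta|=2(z+1)e^{T'/2}$, this case contributes $O(\alpha z\,\phi(\sqrt z-1))=o(\alpha)$.

If $|x-\rho z|\le\sqrt z$, then $e^{-\tau/2}x$ is within $e^{T'/2}\sqrt z$ of $ze^{-v/2}$. It therefore lies in a nonrandom interval of length at most $z\{\frac12\lambda e^{-u/2}+o(1)\}$. Moreover, by (15),
$$P(X(v)\ge b\mid\mathcal F_\tau)\le\frac{Q(b)\,\phi(0)\,e^{v/2}}{\sqrt{e^{v-\tau}-1}}\cdot\frac{e^{-\tau/2}}{\phi(x)} .$$
Considering separately $\tau=s$ and $\tau=-T'$, we see that $\Delta/\sqrt{e^{v-\tau}-1}$ is at most
$$m_J\equiv\max\Big\{\sup_Jg_\delta,\ \big(e^{T'-T-1}-1\big)^{-1/2}\Big\}.$$
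Since $z\phi(0)\sim\sqrt{L/\pi}$, inequality (16) bounds the contribution of the cell by
$$\alpha\sqrt L\,\Big\{\frac{\lambda e^{\lambda/2}m_J}{2\sqrt\pi}+o(1)\Big\}.$$
Sum over the cells and let $\alpha\to0$. Then let $\lambda\to0$ and $T'\to\infty$. By continuity of $g_\delta$, the resulting coefficient of $\alpha\sqrt L$ is $(2\sqrt\pi)^{-1}\int_{-T-1}^0g_\delta\le\kappa(f)$. □
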